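# DISCOUNT WHAT IS ALREADY LOST: SHARPER GUARANTEES FOR RELIABILITY BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a task is split into dependent steps, one wrong step spoils everything built on it. Anonymous (2026) divides a sampling budget among the steps by reach-weighted water-filling. That rule's expected loss is within a factor $\gamma/(1-e^{-\gamma})$ of the optimum, where $\gamma$ is the largest error mass inherited by a step in an optimal allocation. We give a convex allocation rule whose factor is the solution $\rho\ge1$ of
$$\rho^{\rho}=\max\{1,\gamma\}.$$
The rule is exactly optimal when $\gamma\le1$, and its factor grows as $\ln\gamma/\ln\ln\gamma$ instead of $\gamma$. The guarantee holds for continuous budgets on every dependency DAG with independent errors and log-convex error curves. Its growth rate is the same for integer budgets with bounded decay rates. Water-filling cannot achieve this: its worst-case ratio is asymptotic to $\gamma/(e\ln\gamma)$. Under the Small-Set Expansion Hypothesis, our factor is asymptotically the best possible in polynomial time, including the leading constant. Without that hypothesis, we show that exact optimization is NP-hard as soon as the bound on $\gamma$ exceeds one.

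## 1 INTRODUCTION

A program generator has two modules left to finish. One rests on a long chain of difficult helpers and will almost certainly fail under any affordable budget. The other consists of easy functions that a few more attempts would fix. Each helper in the first module has many dependents, so a rule that counts dependents keeps paying for all of them. Yet repairing one helper restores almost nothing, because another is probably wrong too. How much should a dependent count when it is likely to be lost anyway?

Anonymous (2026) formalizes the allocation problem as minimizing the expected number of corrupted nodes in a dependency graph. Their main result (Corollary 2 and Theorem 3 there) counts every dependent in full. This gives a closed-form allocation, with an approximation factor that grows linearly in the inherited error mass and can be of the order of the graph's size. Counting dependents exactly gives a nonconvex problem.

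We use an intermediate objective. Each node may scale down all the errors it inherits, at a charge logarithmic in the scale factor. The objective is convex, and it stays within a very slowly growing factor of the true loss.

**Contributions.** We determine, asymptotically and under a standard hardness hypothesis, the best guarantee available to an efficient rule.

1. **An exponentially smaller factor.** A convex program achieves the factor $\rho(\gamma)$, which is strictly below the earlier one for every $\gamma>0$ and equals one for $\gamma\le1$ (Theorem 3).
2. **The worst case of water-filling.** Its ratio is $(1+o(1))\gamma/(e\ln\gamma)$, already on trees (Proposition 6). The improvement therefore requires a different allocation.
3. **Matching limits.** Under the Small-Set Expansion Hypothesis, the leading constant of $\rho$ cannot be lowered (Theorem 7). Unless P = NP, the range $\gamma\le1$ of exact solvability cannot be enlarged (Theorem 8).

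**Roadmap.** Section 3 fixes notation and Section 4 gives the rule. Sections 5 and 6 give the lower bounds, and Section 7 discusses scope. Appendix A contains all proofs.

## 2 RELATED WORK

**Compute allocation for dependent tasks.** The closest work is Anonymous (2026), from which we take the model, the error-mass parameter, and the strategy of bounding the loss on both sides by a surrogate. That paper also gives an exact $O(nB^2)$ dynamic program for integer budgets on trees, which does not cover general DAGs. Hamri & Talgam-Cohen (2026) and Yang & Zhu (2026) use water-filling across the stages of a pipeline, and He et al. (2026) weight separate tasks by the consequences of an error. Our loss is a sum of overlapping products, which taking logarithms does not make separable.

**Reliability and convex optimization.** Replacing a system's failure probability by a sum of exponential stage failures goes back at least to Kettelle (1962). Convexity in logarithmic variables underlies geometric programming (Boyd & Vandenberghe, 2004) and convex methods for protecting networks (Preciado et al., 2013; Mai et al., 2020). Prékopa (2001) studies concavity of multivariate distribution functions at large arguments, and the Hessian calculation in Lemma 1 is an elementary fact of that kind. Our contribution is the extension outside the convex region and its multiplicative guarantee.

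**Hardness from small-set expansion.** Our main reduction uses tuples of vertices, random permutations, resampling noise, and discarded coordinates. These devices come from Raghavendra & Steurer (2010) and Raghavendra et al. (2012). Manurangsi (2017) and Ghoshal & Lee (2022) derive related hypergraph hardness from the same hypothesis. We need a lower-tail bound relative to a geometric mean (Lemma 11). It is inspired by reverse hypercontractivity (Mossel et al., 2013), and we prove it directly.

## 3 SETUP

**Graph and loss.** A task is a DAG on $n$ nodes. Write $u\preceq v$ when $u$ is $v$ or an ancestor of $v$. The *reach* of $u$ is $w_u=|\{v:u\preceq v\}|$, and $d=\max_v|\{u:u\preceq v\}|$. With budget $b_u$, node $u$ errs with probability $\varepsilon_u(b_u)$, independently of the other nodes. Node $v$ is *corrupted* when some $u\preceq v$ errs. The loss is
$$\mathcal L(b)=\sum_v p_v(b),\qquad p_v(b)=1-\prod_{u\preceq v}\bigl(1-\varepsilon_u(b_u)\bigr).$$
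The error mass inherited by $v$ is $S_v(b)=\sum_{u\preceq v}\varepsilon_u(b_u)$. Put $\gamma(b)=\max_vS_v(b)$, so that $\gamma(b)\le d\le n$.

**Budgets.** The feasible set is $\mathcal B=\{b:\ b_u\ge\ell_u,\ \sum_u\kappa_ub_u\le B\}$, assumed nonempty, with costs $\kappa_u>0$. Let $b^{\rm true}$ minimize $\mathcal L$ over $\mathcal B$, and write $\mathcal L^\star=\mathcal L(b^{\rm true})$ and $\gamma=\gamma(b^{\rm true})$. All our lower bounds use $\ell_u=0$ and $\kappa_u=1$.

**Assumption 1 (Log-convex error curves).** Each $\varepsilon_u:[\ell_u,\infty)\to(0,1]$ is continuous, and $\ln\varepsilon_u$ is convex.

Sums and mixtures of log-convex functions are log-convex. The assumption therefore includes the curves $\varepsilon_{\infty,u}+A_ue^{-c_ub}$ of Anonymous (2026), with arbitrary floors, amplitudes, and rates. It also includes power laws and verifier selection with a random pass rate.

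**The earlier guarantee.** Water-filling returns the minimizer $b^{\rm wf}$ of $\sum_uw_u\varepsilon_u(b_u)=\sum_vS_v(b)$. Anonymous (2026) proves
$$\mathcal L(b^{\rm wf})\le\phi(\gamma)\,\mathcal L^\star,\qquad \phi(g)=\frac{g}{1-e^{-g}}\le 1+g .$$

## 4 ALLOCATION WITH DISCOUNTED ERRORS

For a vector $y$, let $F(y)=1-\prod_i(1-y_i)$ and $S(y)=\sum_iy_i$. Write $\ln^+x=\max\{0,\ln x\}$. For $K\ge1$ and $y$ with positive entries, define
$$\Phi_K(y)=\min_{t\ge\ln^+S(y)}\bigl\{K\,F(e^{-t}y)+t\bigr\},\qquad L_K(b)=\sum_v\Phi_K\bigl((\varepsilon_u(b_u))_{u\preceq v}\bigr).$$
A node pays $t$ to discount its inherited errors by $e^{-t}$, and must bring their total down to at most one. That is the region in which its corruption probability is convex.

**Lemma 1 (Convexity).** *The function $z\mapsto\Phi_K(e^{z_1},\dots,e^{z_m})$ is convex and nondecreasing on $\mathbb R^m$. Under Assumption 1, $L_K$ is convex.*

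The next result shows that discounting distorts the loss very little.

**Lemma 2 (Logarithmic sandwich).** *For $K\ge1$ and $y\in(0,1]^m$,*
$$(1+\ln K)\,F(y)\ \le\ \Phi_K(y)\ \le\ \bigl(K+\ln^+S(y)\bigr)F(y).$$

Let $\rho(g)\ge1$ be the solution of $\rho\ln\rho=\ln^+g$.

**Theorem 3 (Discounted allocation).** *On any DAG under Assumption 1, let $b^K$ minimize the convex function $L_K$ over $\mathcal B$. For every $b\in\mathcal B$,*
$$\mathcal L(b^K)\le\frac{K+\ln^+\gamma(b)}{1+\ln K}\,\mathcal L(b).$$
*In particular, the choice $K=\rho(\gamma)$ gives*
$$\mathcal L(b^K)\le\rho(\gamma)\,\mathcal L^\star .$$
*If $\gamma\le1$, then $b^1$ minimizes the true loss. Moreover, $\rho(g)<\phi(g)$ for all $g>0$, and $\rho(g)\sim\ln g/\ln\ln g$ as $g\to\infty$.*

Table 1: The two guarantees at the same error mass.

| $\gamma$ | 0.5 | 1 | 4 | 27 | 256 | 3125 |
|---|---|---|---|---|---|---|
| Water-filling, $\phi(\gamma)$ | 1.27 | 1.58 | 4.07 | 27.0 | 256.0 | 3125.0 |
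| Theorem 3, $\rho(\gamma)$ | 1 | 1 | 2 | 3 | 4 | 5 |

Two choices of $K$ need no knowledge of the optimum. Taking $K=1$ gives the factor $1+\ln^+\gamma$. Taking $K=\rho(d)$ gives a factor of at most $\rho(d)$, which can be read from the graph. Lemma 2 also gives the computable lower bound $\mathcal L^\star\ge L_K(b^K)/(K+\ln d)$, against which any allocation can be checked.

### 4.1 UNKNOWN ERROR MASS AND INTEGER BUDGETS

**Unknown error mass.** The true loss is easy to evaluate, so we can try several values of $K$ and keep the best allocation.

**Corollary 4 (Polynomial time).** *Suppose $\varepsilon_u(b)=\varepsilon_{\infty,u}+A_ue^{-c_ub}$ and all data are rational. For $\xi,\zeta\in(0,1)$, one can find $\hat b\in\mathcal B$ with*
$$\mathcal L(\hat b)\le(1+\xi)\rho(\gamma)\,\mathcal L^\star+\zeta$$
*without knowing $\gamma$, in time polynomial in the input length, $1/\xi$, and $\log(1/\zeta)$. If $\gamma\le1$, then $\mathcal L(\hat b)\le\mathcal L^\star+\zeta$.*

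**Integer budgets.** Rounding down preserves feasibility. Its cost depends on how much one sample can change an error probability.

**Corollary 5 (Rounding).** *Suppose the $\ell_u$ are integers and, for some $R\ge1$, $\varepsilon_u(\lfloor x\rfloor)\le R\,\varepsilon_u(x)$ for all $u$ and $x\ge\ell_u$. Given $g>0$, let $K\ge R$ solve $K\ln(K/R)=\ln^+g$. Then*
$$\mathcal L(\lfloor b^K\rfloor)\le K\,\mathcal L(b)\quad\text{for every } b\in\mathcal B\text{ with }\gamma(b)\le g .$$
*Here $K\le R+\ln^+g$, and $K\sim\rho(g)$ as $g\to\infty$ with $R$ fixed.*

For the curves of Corollary 4, one may take $R=e^{\max_uc_u}$.

## 5 WHEN REACH IS NOT ENOUGH

The bound $\phi$ might have been a loose analysis of a good rule. The next result shows that it is loose only by a logarithmic factor.

**Proposition 6 (Worst case of water-filling).** *Let $W(g)$ be the supremum of $\mathcal L(b^{\rm wf})/\mathcal L^\star$ over DAG instances with $\varepsilon_u(b)=e^{-c_ub}$, $\ell_u=0$, $\kappa_u=1$, and $\gamma\le g$. As $g\to\infty$,*
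$$W(g)=(1+o(1))\,\frac{g}{e\ln g}.$$
*The same holds when the instances are restricted to rooted trees.*

The extremal trees are those of the opening example: a difficult chain with many dependents absorbs budget that would have repaired a large number of easy leaves.

## 6 WHEN NO EFFICIENT RULE DOES BETTER

Consider a regular weighted graph on a vertex set $\Omega$, with random-walk matrix $P$ and uniform probability measure $\pi$. For $T\subseteq\Omega$, let $\mathcal E(T)=\langle1_T,P1_T\rangle_\pi$ be the probability that both ends of a random edge lie in $T$.

**Small-Set Expansion Hypothesis (SSEH; Raghavendra & Steurer, 2010).** For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.

- *Yes:* some $T_0$ with $\pi(T_0)=\delta$ has $\mathcal E(T_0)\ge(1-\eta)\delta$.
- *No:* every $T$ with $\pi(T)=\delta$ has $\mathcal E(T)\le\eta\delta$.

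**Theorem 7 (Optimality of the factor).** *Assume SSEH. For every $\xi\in(0,1)$ and all sufficiently large $g$, it is NP-hard to approximate $\mathcal L^\star$ within $(1-\xi)\rho(g)$ on instances where every allocation has $\gamma(b)\le g$. This holds on two-layer DAGs with curves $A_ue^{-b}$, for both continuous and integer budgets.*

Theorem 3 and Corollary 5 thus have the correct leading constant. At the other end of the scale, the boundary $\gamma=1$ is exact.

**Theorem 8 (Threshold for exact allocation).** *For every $g>1$ there is $c>0$ such that computing $\mathcal L^\star$ within additive error $c$ is NP-hard on two-layer DAGs with continuous budgets, curves $A_ue^{-b}$, and $\gamma(b)\le g$ for every allocation.*

The earlier bound $\phi(\gamma)$ also holds for integer budgets with arbitrary error curves. At that level of generality, linear growth is unavoidable, so Corollary 5 needs some restriction such as its bound on $R$.

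**Proposition 9 (Integer budgets with unbounded rates).** *Assume SSEH. For every integer $D\ge2$ and $\xi\in(0,1)$, it is NP-hard to approximate the best integer allocation within $D-\xi$ on instances with curves $A_ue^{-c_ub}$ and $\gamma(b)\le D+\xi$ for every allocation.*

## 7 DISCUSSION

**When does discounting matter?** If the optimum leaves each node at most one expected inherited error, a convex program finds it on any DAG. With more error mass, an allocation may need to abandon part of the graph. Choosing that part is computationally hard, and discounting makes the choice at a cost of at most $\rho(\gamma)$.

**Limitations.** The results concern static allocations, known curves, and independent errors. Theorem 7 is conditional and asymptotic, so $\rho(g)$ may be improvable at a particular $g>1$. The convex program is more expensive than water-filling, and we have not evaluated it experimentally. On trees with moderate integer budgets, the exact dynamic program remains preferable. For integer budgets with small $\gamma$ or large $R$, the earlier bound can be better than Corollary 5; one can compute both allocations and keep the one with smaller loss.

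**Conclusion.** The factor for continuous reliability budgets can be reduced from $\gamma/(1-e^{-\gamma})$ to $\rho(\gamma)$. Under SSEH and P ≠ NP, no polynomial-time rule improves its leading term.

## A PROOFS

### A.1 LEMMA 1

Let $y_i=e^{z_i}$ with $S(y)<1$, and put $\Pi=\prod_i(1-y_i)$. The second derivative of $z\mapsto F(e^z)$ in a direction $h$ is
$$\Pi\left[\sum_i\frac{y_ih_i^2}{(1-y_i)^2}-\Bigl(\sum_i\frac{y_ih_i}{1-y_i}\Bigr)^2\right].$$
By Cauchy–Schwarz, the squared sum is at most $S(y)$ times the first sum, so this derivative is nonnegative. By continuity, $F(e^z)$ is convex on the convex set $\{z:\sum_ie^{z_i}\le1\}$.

Hence $KF(e^{-t}e^z)+t$ is jointly convex on the convex set $\{(z,t):t\ge0,\ \sum_ie^{z_i-t}\le1\}$. Minimizing over $t$ preserves convexity. Decreasing a coordinate of $z$ keeps every feasible $t$ feasible and does not increase the objective, which gives monotonicity. Finally, a nondecreasing convex function of the convex functions $\ln\varepsilon_u(b_u)$ is convex. □

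### A.2 LEMMA 2

For $y\in[0,1]^m$ and $\lambda\in[0,1]$, we have $F(\lambda y)\ge\lambda F(y)$. To see this, draw independent errors with probabilities $y_i$ and retain each independently with probability $\lambda$. Given that some error occurs, some error is retained with probability at least $\lambda$.

**Lower bound.** We prove a more general form. Let $1\le R\le K$ and let $y'\in[0,1]^m$ satisfy $y'\le Ry$. For every feasible $t$,
$$KF(e^{-t}y)+t\ \ge\ KF(e^{-t}y'/R)+t\ \ge\ \Bigl(\frac KRe^{-t}+t\Bigr)F(y').$$
The bracket has minimum $1+\ln(K/R)$, so
$$\Phi_K(y)\ge\bigl(1+\ln(K/R)\bigr)F(y').\tag{1}$$
The lemma's lower bound is the case $R=1$, $y'=y$.

**Upper bound.** Write $S=S(y)$. If $S\le1$, take $t=0$. If $S>1$, write $1-y_i/S=(1-y_i)+(1-1/S)y_i$. Expanding the product and dropping the nonnegative terms of order at least two gives
$$F(y)-F(y/S)\ \ge\ (1-1/S)\sum_iy_i\prod_{j\ne i}(1-y_j)\ \ge\ (S-1)\bigl(1-F(y)\bigr).$$
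Take $t=\ln S$. Since $K(S-1)\ge\ln S$,
$$\Phi_K(y)\le KF(y)-\bigl(1-F(y)\bigr)\ln S+\ln S=(K+\ln S)F(y).\qquad\square$$

### A.3 THEOREM 3

Sum Lemma 2 over the nodes and use the optimality of $b^K$:
$$(1+\ln K)\,\mathcal L(b^K)\le L_K(b^K)\le L_K(b)\le\bigl(K+\ln^+\gamma(b)\bigr)\mathcal L(b).\tag{2}$$
For $b=b^{\rm true}$ and $K=\rho=\rho(\gamma)$, the factor is $(\rho+\rho\ln\rho)/(1+\ln\rho)=\rho$.

From $x\ln x\ge x-1$ we get $\rho(g)\le1+\ln^+g\le\max\{1,g\}<\phi(g)$. Taking logarithms in $\rho\ln\rho=\ln g$ gives $\ln\rho\sim\ln\ln g$, and hence $\rho\sim\ln g/\ln\ln g$. □

### A.4 COROLLARIES 4 AND 5

**Computation.** We use the ellipsoid method in the following form (Grötschel et al., 1988, §4.3). Suppose a convex function on $\mathbb R^n$ can be evaluated to any prescribed number of bits in polynomial time and has a Lipschitz constant of polynomial bit length. Then it can be minimized over a rational simplex to additive error $\zeta$, in time polynomial in the input length and $\log(1/\zeta)$.

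The curves in Corollary 4 extend to positive log-convex functions on $\mathbb R$, so $L_K$ extends to a convex function on $\mathbb R^n$. Shifting $t$ gives $\Phi_K(e^sy)\le\Phi_K(y)+s$ for $s\ge0$. With monotonicity, this makes $\Phi_K$ 1-Lipschitz in $\ln y$ for the maximum norm, and $L_K$ Lipschitz with constant $n\max_uc_u$. Evaluating $\Phi_K$ means minimizing a $(K+1)$-Lipschitz convex function of one variable over $[\ln^+S,\ \ln^+S+K]$. The method therefore applies.

Minimize $L_K$ to error $\zeta/2$ for each $K=(1+\xi)^i\le(1+\xi)n$, $i\ge0$. Evaluate the true losses to error $\zeta/4$ and return the best allocation. Some tested $K$ lies in $[\rho,(1+\xi)\rho]$, where $\rho=\rho(\gamma)$, and its factor in (2) is at most $(1+\xi)\rho$. The value $K=1$ is always tested, which gives the last claim.

**Rounding.** Apply (1) with $y$ the errors of $b^K$ and $y'$ those of $\lfloor b^K\rfloor$. As in (2),
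$$\bigl(1+\ln(K/R)\bigr)\mathcal L(\lfloor b^K\rfloor)\le(K+\ln^+g)\,\mathcal L(b)=K\bigl(1+\ln(K/R)\bigr)\mathcal L(b).$$
The bound on $K$ follows from $K\ln(K/R)\ge K-R$, and its asymptotics follow as in A.3. □

### A.5 PROPOSITION 6

By the optimality conditions, water-filling spends the whole budget and has errors $y_u=\min\{1,\lambda/(c_uw_u)\}$ for some $\lambda>0$.

**Upper bound.** Let $x_u$ be the errors of $b^{\rm true}$, so that $\ln(y_u/x_u)=c_u(b^{\rm true}_u-b^{\rm wf}_u)$. If $y_u<1$, then $w_uy_u=\lambda/c_u$. If $y_u=1$, then $w_uy_u\le\lambda/c_u$ and $\ln(y_u/x_u)\ge0$. Thus
$$\sum_uw_uy_u\ln(y_u/x_u)\le\lambda\sum_u(b_u^{\rm true}-b_u^{\rm wf})\le0 .$$
Put $Y_v=S_v(b^{\rm wf})$ and $X_v=S_v(b^{\rm true})$. The log-sum inequality on each ancestor set gives $\sum_vY_v\ln(Y_v/X_v)\le0$. For $g>e$ and $\mu=1/(\ln g-1)$, it follows that
$$\mathcal L(b^{\rm wf})\le\sum_v\Bigl[\min\{1,Y_v\}-\mu Y_v\ln(Y_v/X_v)\Bigr].$$

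Maximizing over $Y_v$ bounds each summand both by $\mu e^{1/\mu-1}X_v=\mu gX_v/e^2$ and by $1+\mu X_v/e$. Write $p_v=p_v(b^{\rm true})\ge1-e^{-X_v}$. When $X_v\le1$, use the first bound and $X_v\le ep_v$. When $X_v>1$, use the second, with $1\le2p_v$ and $X_v\le(1+g)p_v$. Summing gives
$$W(g)\le2+\frac{g+1}{e(\ln g-1)} .$$

**Lower bound.** Let $m=\lfloor g\rfloor-2$. Attach to a root a path of $m$ nodes whose last node has $m^2$ leaf children. Also attach $N=\lfloor2m^3/(e\ln m)\rfloor$ leaves directly to the root. Then $d=m+2\le g$.

Set $y_u=1/n$ at the root, $y_u=1/e$ on the path, and $y_u=1/2$ at all leaves. Choose $c_u=1/(w_uy_u)$ and $B=\sum_uw_uy_u\ln(1/y_u)$. Water-filling has $\lambda=1$ and errors $y_u$, so its loss is at least $N/2$.

The path holds at least $m^3/e$ of the budget. Remove this budget and give an extra $(\ln m)/2$ to each of the $N$ direct leaves. They have rate 2, so their errors fall to $1/(2m)$. The new loss is at most $1+m+m^2+N/(2m)=(1+o(1))m^2$. The ratio is therefore at least $(1-o(1))m/(e\ln m)$. □

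### A.6 THEOREM 7

Let $N=|\Omega|$, which we may assume is large, with $\delta N\ge2$ an integer. We may also assume that the entries of $P$ are multiples of $N^{-2}$. Indeed, rounding the off-diagonal entries down and moving the remainder to the diagonal keeps $P$ symmetric and stochastic. It changes $\mathcal E(T)$ by at most $\pi(T)/N$, which is absorbed by starting from $\eta/2$. Norms below are in $L^2(\pi)$.

**Lemma 10 (One step removes spikes).** *In the No case, let $M\ge1$, $\tau\in(0,1]$, and $q:\Omega\to[-1,1]$ with $\|q\|^2\le M\delta$. Then*
$$\pi\{|Pq|>\tau\}\le100M^2\tau^{-5}\eta\delta .$$

*Proof.* First, for $M'\ge1$,
$$\pi(T)\le M'\delta\quad\Longrightarrow\quad\mathcal E(T)\le2M'^2\eta\delta.\tag{3}$$
If $\pi(T)\le\delta$, this follows by enlarging $T$. Otherwise, a random subset of $T$ of size $\delta N$ retains each pair of points with probability at least $\delta N(\delta N-1)/|T|^2\ge1/(2M'^2)$, and the No condition applies to that subset.

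Let $T=\{|q|>\tau/2\}$ and $T'=\{|Pq|>\tau\}$. Markov's inequality and $\|Pq\|\le\|q\|$ give $\pi(T\cup T')\le5M\delta/\tau^2$. On $T'$ we have $P1_T\ge\tau/2$. Hence
$$\tfrac\tau2\,\pi(T')\le\langle1_{T'},P1_T\rangle\le\mathcal E(T\cup T')\le50M^2\tau^{-4}\eta\delta.\qquad\square$$

Taking $T=\Omega$ in (3) shows that No instances exist only if $\delta\le2\eta$. We assume this inequality from now on.

**Parameters.** Fix $\alpha\in(0,1)$ and an integer $D$ that is large in terms of $\alpha$. Put
$$\rho=\rho(D),\quad\theta=\frac{1+\alpha}{\rho},\quad a=D^{-2},\quad\beta=\Bigl\lceil\ln\frac{D\rho}{\alpha}\Bigr\rceil,\quad\bar b=\lceil e^{-\theta}\beta\rceil .$$
Let $C=100(a\theta)^{-2}(a/2)^{-5}$. Choose $\eta\le a$ with $C\eta\ln^2(1/a)\le1$, and take $\delta$ from SSEH. Set $m=\lceil\theta/\delta\rceil$ and $k=\lceil(1+\alpha)m\rceil$. None of these quantities depends on $N$, and
$$\theta\le m\delta\le k\delta\le(1+\alpha)\theta+6a\le1.\tag{4}$$

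Let $Q=(1-a)P+aJ$, where $J$ moves to a uniformly random vertex. For $x\in\Omega^j$ with $j\ge m$, a *sample of $x$* is obtained by choosing $m$ distinct positions in uniformly random order and moving each chosen entry independently by one step of $Q$.

**The instance.** There are $n_0=DN^m$ sources $(i,Y)\in[D]\times\Omega^m$, each with curve $e^{-b}$. To generate a sink, draw $X$ uniformly from $\Omega^k$, draw independent samples $Y^1,\dots,Y^D$ of $X$, and take $(1,Y^1),\dots,(D,Y^D)$ as parents.

This experiment can be realized on a uniform probability space of size polynomial in $N$. Create one sink for each point of that space, duplicating all sinks equally so that their number $n_1$ is at least $n_0/a$. Sinks have curve $ae^{-b}$, and the budget is $B=\bar bn_0$. Every allocation has $\gamma(b)\le D+1$.

**Yes case.** Give $\beta$ to each source whose tuple avoids $T_0$, and zero to all other nodes. This integer allocation costs $(1-\delta)^m\beta n_0\le e^{-\theta}\beta n_0\le B$.

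A sink has an unfunded parent only if $X$ meets $T_0$, or one of the $Dm$ steps enters $T_0$ from outside. These events have probabilities at most $k\delta$ and $Dm(\eta+a)\delta$. Adding the errors of funded parents, the sinks' own errors, and the loss of the sources, (4) gives for large $D$
$$\frac{\mathcal L}{n_1}\le k\delta+Dm(\eta+a)\delta+De^{-\beta}+2a\le\frac{(1+\alpha)^2+\alpha}{\rho}+O(1/D)\le\frac{1+5\alpha}{\rho}.\tag{5}$$

**No case.** The budget bounds the geometric mean of the source errors from below. The next lemma shows that few tuples $X$ see an average error far below that mean.

**Lemma 11 (Lower tail).** *In the No case, let $f:\Omega^m\to[a,1]$. For $x\in\Omega^j$ with $m\le j\le k$, let $h_j(x)$ be the mean of $f$ on a sample of $x$. For $s\ge1$ and uniform $X\in\Omega^k$,*
$$\Pr\bigl[\ln h_k(X)<\mathbb E\ln f-s\bigr]\le\frac{13}{\alpha s},$$
*where $\mathbb E\ln f$ is the uniform average over $\Omega^m$.*

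*Proof.* Put $\Delta_j=\mathbb E\ln h_j-\mathbb E\ln f$, with uniform arguments. A sample of a uniform tuple is uniform, so Jensen's inequality gives $\Delta_m\ge0$. In the first two steps, fix $j$ with $m<j\le k$.

*Step 1: one coordinate rarely matters.* For $y\in\Omega^j$, let $\bar f(y)$ be the average of $f$ over the ordered $m$-subtuples of $y$. Then $\bar f$ is symmetric and $h_j=Q^{\otimes j}\bar f$. Fix $x\in\Omega^{j-1}$ and define
$$q(v)=\mathbb E\,\bar f(Y_1,\dots,Y_{j-1},v),\qquad Y_i\sim Q(x_i,\cdot)\text{ independently}.$$

Condition on which of the $j-1$ steps use $J$, say $r$ of them, and on the outcomes of the other steps. With $v$ uniform, $\bar f$ becomes a symmetric $[0,1]$-valued function of $r+1$ independent uniform variables. Its centered conditional expectations given the individual variables are projections onto orthogonal subspaces, and they have equal norms. By Bessel's inequality, each has variance at most $1/(r+1)$. Since variance is convex and $r\sim\mathrm{Bin}(j-1,a)$,
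$$\operatorname{Var}_\pi q\le\mathbb E\frac1{r+1}\le\frac1{aj}\le\frac{\delta}{a\theta}.$$
Now $h_j(x,\cdot)-\mathbb Eq=(1-a)P(q-\mathbb Eq)$. Lemma 10 gives, for every $x$,
$$\pi\{v:|h_j(x,v)-\mathbb Eq|>a/2\}\le C\eta\delta.\tag{6}$$

*Step 2: increments of $\Delta_j$ control the variance.* Let $x,v,v'$ be independent and uniform, and set
$$Z=\ln\frac{h_{j-1}(x)}{h_j(x,v)},\qquad Z'=\ln\frac{h_{j-1}(x)}{h_j(x,v')}.$$
The value of $h_j$ on a tuple is the average of $h_{j-1}$ over the $j$ ways to delete an entry. Symmetry therefore gives $\mathbb Ee^Z=1$. With $\chi(z)=e^z-1-z\ge0$, we obtain
$$\mathbb E\chi(Z)=-\mathbb EZ=\Delta_j-\Delta_{j-1}\ge0 .$$

We have $\chi(z)\ge\min\{z^2,1\}/e$. Indeed, $\chi(z)/z^2=\int_0^1(1-t)e^{tz}\,dt$ is increasing, $\chi(-1)=1/e$, and $\chi$ is decreasing on the negative half-line. Since also $|Z-Z'|\le\ln(1/a)$,
$$(Z-Z')^2\le2e\bigl(\chi(Z)+\chi(Z')\bigr)+\ln^2(1/a)\,\mathbf 1\{|Z-Z'|>1\}.$$
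If $|Z-Z'|>1$, then $|h_j(x,v)-h_j(x,v')|>(e-1)a>a$. By (6), this has probability at most $2C\eta\delta$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled (Efron & Stein, 1981). Using symmetry, (4), and the choice of $\eta$,
$$\operatorname{Var}(\ln h_j)\le\frac j2\,\mathbb E(Z-Z')^2\le6k(\Delta_j-\Delta_{j-1})+1.\tag{7}$$

*Step 3: choose a good level.* The $\Delta_j$ are nonnegative and nondecreasing, so
$$\sum_{j=m+1}^k\frac{\Delta_j-\Delta_{j-1}}{(\Delta_j+s)^2}\le\sum_{j=m+1}^k\Bigl(\frac1{\Delta_{j-1}+s}-\frac1{\Delta_j+s}\Bigr)\le\frac1s .$$
Since $k/(k-m)\le2/\alpha$, (7) shows that some $j$ satisfies
$$\frac{\operatorname{Var}(\ln h_j)}{(\Delta_j+s)^2}\le\frac{6k}{(k-m)s}+\frac1{s^2}\le\frac{13}{\alpha s}.$$

Let $H(X)$ be the average of $\ln h_j$ over all $j$-subtuples of $X$. It has mean $\mathbb E\ln f+\Delta_j$ and variance at most $\operatorname{Var}(\ln h_j)$. The corresponding average of $h_j$ is $h_k(X)$, so $\ln h_k(X)\ge H(X)$. Chebyshev's inequality for $H$ completes the proof. □

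Take any feasible allocation and define
$$f(Y)=\max\Bigl\{a,\ \frac1D\sum_{i=1}^De^{-b_{(i,Y)}}\Bigr\}.$$
Jensen's inequality and the budget give $\mathbb E\ln f\ge-\bar b$. Given $X$, a sink's parents are distinct and independently chosen. They are all correct with probability
$$\prod_{i=1}^D\Bigl(1-\mathbb E\bigl[e^{-b_{(i,Y^i)}}\mid X\bigr]\Bigr)\le\exp\bigl(-D(h_k(X)-a)\bigr).\tag{8}$$

Using $\ln D=\rho\ln\rho$ and $e^{-\theta}=1-\theta+O(\theta^2)$, we find
$$\bar b=\ln D+\ln\rho-\theta\ln D+O_\alpha(1)=\ln D-\alpha\ln\rho+O_\alpha(1).$$
Thus $s=(\ln D-\bar b)/2$ tends to infinity with $D$. By Lemma 11, $Dh_k(X)\ge e^s$ with probability at least $1-13/(\alpha s)$. By (8), every allocation has $\mathcal L\ge(1-o(1))n_1$, where $o(1)$ depends only on $D$ and $\alpha$ and vanishes as $D\to\infty$.

Comparison with (5) gives a gap of $(1-o(1))\rho(D)/(1+5\alpha)$. Take $\alpha=\xi/10$ and $D=\lfloor g\rfloor-1$, and use $\rho(D)/\rho(g)\to1$. □

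### A.7 THEOREM 8

We reduce from minimum bisection in 3-regular graphs, which is NP-hard (Bui et al., 1987). This problem asks for the fewest edges cut by a partition of the $N$ vertices into equal halves. Fix a rational $A\in(\frac12,1)$ with $2A<g$. Constants below depend only on $A$.

**A two-valued gadget.** Let $G(x)=2Ae^{-x}-A^2e^{-2x}$. This function is decreasing on $[0,\infty)$, with $G''<0$ before $\ln(2A)$ and $G''>0$ after it. The slope $(G(x)-G(0))/x$ is below $G'(0)<0$ for small $x>0$ and tends to zero at infinity. It therefore attains a minimum $-\sigma<G'(0)$ at some $\beta>0$.

The function $U(x)=G(x)-G(0)+\sigma x$ is nonnegative, tends to infinity, and has $U(0)=0$ and $U'(0)>0$. At any positive zero, its derivative vanishes. Strict concavity excludes such a zero in $(0,\ln(2A)]$, and strict convexity allows only one beyond that interval. Hence $\beta$ is the only positive zero, $U''(\beta)>0$, and for some $c_1>0$,
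$$U(x)\ge c_1\min\{1,\operatorname{dist}(x,\{0,\beta\})^2\}.\tag{9}$$
The constant $\beta$ can be approximated by binary search, since it is the root of the increasing function $xG'(x)-G(x)+G(0)$ on $(\ln(2A),\infty)$.

**The instance.** For each vertex $i$, create sources $i,i'$ with curve $Ae^{-b}$, and $N^4$ sinks with parents $i,i'$. For each edge $ij$, create one sink with parents $i,j$. Sinks have curve $N^{-6}e^{-b}$, so $\gamma(b)\le g$ for large $N$. Their own errors change the loss by $O(1/N)$, and we omit them. Choose a rational $B\in[N\beta,N\beta+N^{-5}]$.

Put $x_i=(b_i+b_{i'})/2$ and $r_i=(b_i-b_{i'})/2$. Direct expansion gives
$$\mathcal L(b)=N^4\bigl(NG(0)-\sigma B/2\bigr)+N^4\mathcal P(b)+\mathcal R(b),$$
where
$$\mathcal P(b)=\sigma\Bigl(\frac B2-\sum_ix_i\Bigr)+\sum_iU(x_i)+\sum_i2Ae^{-x_i}(\cosh r_i-1).$$
Every term of $\mathcal P$ is nonnegative. The remainder $\mathcal R\in[0,4N]$ is the loss of the sources and edge sinks, and it is $O(1)$-Lipschitz in each coordinate.

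**From bisections to allocations.** Give $\beta$ to both copies of each vertex on one side, and zero to the rest. Then $N^4\mathcal P=O(1/N)$. The identity
$$y+y'-yy'=(y-y^2/2)+(y'-y'^2/2)+(y-y')^2/2$$
and 3-regularity give $\mathcal R=c_2N+c_3\cdot\mathrm{cut}$, where $c_2$ is a computable constant and $c_3=A^2(1-e^{-\beta})^2/2$.

**From allocations to bisections.** Comparison with any bisection shows that an optimal allocation has $\mathcal P=O(N^{-3})$. By (9), each $x_i$ is within $O(N^{-3/2})$ of $0$ or $\beta$. The last sum in $\mathcal P$ then gives $|r_i|=O(N^{-3/2})$. The first term gives $\sum_ix_i=N\beta/2+O(N^{-3})$, so exactly half of the $x_i$ are near $\beta$ for large $N$. Hence $\mathcal R$ is within $O(N^{-1/2})$ of its value at a bisection allocation.

Combining the two directions,
$$\mathcal L^\star=N^4\bigl(NG(0)-\sigma B/2\bigr)+c_2N+c_3\cdot(\text{minimum bisection})+o(1).$$
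An estimate within $c_3/4$ therefore determines the minimum bisection. □

### A.8 PROPOSITION 9

Use the conventions at the start of A.6, with $\eta$ small in terms of $D$ and $\xi$. Take sources $[D]\times\Omega$ with curve $(\eta\delta)^b$. A sink draws a uniform $X\in\Omega$ and has parents $(i,Y^i)$, where $Y^1,\dots,Y^D$ are independent $P$-steps from $X$. Realize this distribution with $n_1\ge DN/(\eta\delta)$ sinks, each with curve $(\eta\delta)^{b+1}$. Set $B=D(1-\delta)N$. Every allocation has $\gamma(b)\le D+\eta\delta$.

In the Yes case, give one sample to each source outside $[D]\times T_0$. The union bound used in (5) gives $\mathcal L/n_1\le\delta\bigl(1+(2D+2)\eta\bigr)$.

In the No case, any integer allocation leaves at least $D\delta N$ sources unfunded, and these err with certainty. Select exactly that many, and let $T$ be their projection to $\Omega$, so $\pi(T)\le D\delta$. A sink has $D\delta$ selected parents on average, and any two given parents are both selected with probability at most $\|P1_T\|^2$. Bonferroni's inequality and Lemma 10 give
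$$\frac{\mathcal L}{n_1}\ge D\delta-D^2\|P1_T\|^2,\qquad\|P1_T\|^2\le\tau D\delta+100D^2\tau^{-5}\eta\delta .$$
Take $\tau=\eta^{1/6}$. As $\eta\to0$, the ratio of the No bound to the Yes bound tends to $D$. □
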